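# Sparse regression with oblivious outliers: well-spreadness is a computational requirement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $y=X\beta^*+\eta$, where $\beta^*\in\mathbb R^d$ is $k$-sparse and the noise entries are independent, symmetric, and of magnitude at most $1$ with probability $\alpha$. The design has bounded entries and satisfies a restricted eigenvalue condition, so for Gaussian noise the Lasso needs only about $k\log d$ samples. Known guarantees against oblivious outliers also ask for a well-spread design. We show that this requirement is statistically superfluous, and we give tight evidence that it is computationally necessary.

We give an estimator with the optimal error $O(k\log d/(\alpha^2n))$ for every $n\ge\tilde O(k/\alpha^2)$. Its running time $\exp(\tilde O(1+k^2/(\alpha^2n)))$ becomes polynomial at quadratic sample size. Three lower bounds complement it. Under the bipartite planted clique conjecture, no polynomial-time estimator attains the optimal prediction error from $k^{2-\varepsilon}$ samples, even for i.i.d. Cauchy noise. For random Hadamard measurements, efficient statistical query algorithms need $k^{2-o(1)}(1-\alpha)/\alpha^2$ samples to achieve any finite error. For constant $\alpha$, a low-degree lower bound matches the exponent of our running time up to logarithms.

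## 1 Introduction

In sparse linear regression one observes a design $X\in\mathbb R^{n\times d}$, with rows $x_1,\dots,x_n$, and responses $y=X\beta^*+\eta$. The unknown vector $\beta^*$ has at most $k$ nonzero entries. For Gaussian noise the problem is well understood on the following class of designs. We write $\|v\|_n=\|v\|/\sqrt n$ and $\mathcal C_k=\{u:\|u\|_1\le4\sqrt k\,\|u\|\}$.

**Definition 1.1.** A design is *$(k,K)$-regular* if $|X_{ij}|\le K$ for all $i,j$, and $\|u\|\le2\|Xu\|_n$ for all $u\in\mathcal C_k$.

On every such design the Lasso has squared error $O(K^2k\log d/n)$ [BRT09]. A basic example is the *Hadamard design*. Here $d=2^m$, and each row is $((-1)^{\langle w,z\rangle})_{w\in\mathbb F_2^m}$ for an independent uniform $z\in\mathbb F_2^m$. It is $(k,1)$-regular with high probability once $n\ge k\operatorname{polylog}d$ [RV08].

The Lasso does not tolerate outliers. We ask whether its guarantee can be recovered in the oblivious noise model of d'Orsi, Novikov and Steurer [dNS21]:
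$$\eta_1,\dots,\eta_n\text{ are independent and symmetric, and }\ \mathbb P(|\eta_i|\le1)\ge\alpha\text{ for all }i.\tag{1.1}$$

Their work suggests that such noise is no worse than Gaussian noise of variance $1/\alpha^2$. They prove this for sparse regression with Gaussian design, up to logarithmic factors. They also prove it for dense regression with any *well-spread* design, meaning that no vector $Xu$ concentrates on few rows. The result was extended to sparse regression with deterministic design in [dLN+21]. That work requires that no set of about $k\log d/\alpha^2$ rows carries most of the norm of $Xu$, for any approximately sparse $u$. A similar role is played by the restricted nonlinearity condition in sparse quantile regression [BC11].

Regular designs need not be this well spread. For $u\in\mathcal C_k$ we have $\|Xu\|_\infty\le8K\sqrt k\|Xu\|_n$, so $Xu$ is spread over $\Omega(n/(K^2k))$ rows. For the Hadamard design this is tight. The guarantee of [dLN+21] therefore starts only at $n\approx k^2\log d/\alpha^2$. Exact recovery from nearly linearly many corrupted Fourier-type measurements is known when $\beta^*$ has random signs [NT13, Li13].

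Chen and d'Orsi [Cd22] asked whether the need for well-spreadness is statistical or computational. For dense regression they found poorly spread designs on which estimation is impossible. They also noted the lack of any indication that spreadness separates polynomial from exponential time.

We exhibit such a separation for sparse regression and determine its size. Earlier computational gaps for sparse regression come from ill-conditioned designs [ZWJ14, BDT24, KKMR24] or from corruptions that may depend on the covariates [BB20, LN24]. Ours needs only i.i.d. noise that is independent of a regular design. It also differs from the gap of [DGK+25], which concerns the dependence on $\alpha$ for Gaussian design. The closest results in spirit are planted clique barriers for robust matrix decomposition [Che15] and for sparse PCA with symmetric noise [dNNS23].

Throughout, $n,d\ge3$, and $C$ is a large enough absolute constant. The notation $\tilde O$ hides powers of $\log(nd)$.

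### 1.1 Results about algorithms

**Theorem 1.2 (Guarantees without well-spreadness).** *Let $X$ be $(k,K)$-regular, let $\beta^*$ be $k$-sparse, and let $\eta$ satisfy (1.1). Suppose that*
$$n\ge CK^2k\log d\,\log^3n/\alpha^2.\tag{1.2}$$
*Given $X,y,k,K,\alpha$, Algorithm 1 returns $\hat\beta$ such that, with probability at least $1-d^{-10}$,*
$$\|X(\hat\beta-\beta^*)\|_n^2+\|\hat\beta-\beta^*\|^2\le O\Big(\frac{K^2k\log d}{\alpha^2n}\Big).$$
*Its running time is $d^{O(\ell)}$ times a polynomial in the input size, where*
$$\ell=O\Big(1+\frac{K^4k^2\log d\,\log^4n}{\alpha^2n}\Big).$$

For $K=O(1)$ and $d\ge k^2$, this error is optimal already for Gaussian noise of variance $\Theta(1/\alpha^2)$ [RWY11].

For comparison, we record what the $\ell_1$-penalized Huber estimator achieves in polynomial time. The proof is a standard localization argument (compare [SZF20, dLN+21]).

**Theorem 1.3 (Guarantees in polynomial time).** *In the setting of Theorem 1.2 with $K=1$, a suitably tuned $\ell_1$-penalized Huber estimator has, with probability at least $1-2d^{-10}$, squared prediction and parameter error*

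1. *$O(k\log d/(\alpha^2n))$, if $n\ge C(1-\alpha)k^2\log d/\alpha^2$;*
2. *$O_q\big(\frac1k(k^2\log d/n)^{2/q}\big)$, if the noise is Student's $t$ with $q\in(0,2)$ degrees of freedom, $n\le k^2$, and $n$ is large enough in terms of $q$.*

### 1.2 Results about computational hardness

**Planted cliques.** We use the bipartite planted clique conjecture, with sides of different sizes, as in [BB20].

**Conjecture 1.4.** *Fix $\delta>0$. Let $N$ and $d$ be polynomially related, $s\le N^{1/2-\delta}$ and $k\le d^{1/2-\delta}$. No randomized polynomial-time test distinguishes, with advantage $\Omega(1)$, a uniform matrix in $\{\pm1\}^{N\times d}$ from one in which a uniformly random $s\times k$ submatrix has been set to $+1$.*

**Theorem 1.5 (Hardness for regular design).** *Assume Conjecture 1.4. Fix $1<c<2$, $0\le q<2$ and $\varepsilon>0$, and let $n=\lceil k^c\rceil$ and $d=k^3$. If $q>0$, let the noise be i.i.d. Student's $t$ with $q$ degrees of freedom. If $q=0$, let it be i.i.d. from the law in Section 4.1, which satisfies (1.1) with $\alpha=0.99$.*

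*Then no randomized polynomial-time estimator achieves*
$$\|X(\hat\beta-\beta^*)\|_n^2\le\frac kn\cdot\Big(\frac{k^2}n\Big)^{(2-q)/4}n^{-\varepsilon}\tag{1.3}$$
*with probability at least $1/2$ for all large $k$, all $(k,1)$-regular $X\in\{\pm1\}^{n\times d}$ and all $k$-sparse $\beta^*$.*

Thus efficient estimators miss the error of Theorem 1.2 by a polynomial factor for every $c<2$. With one percent of outliers they are not even consistent when $c<4/3$.

**Hadamard design.** For statistical query algorithms we obtain unconditional and tight bounds. Such an algorithm submits functions $\phi(x,y)\in[0,1]$. If $\phi$ has mean $a$ on one sample, the oracle $\mathrm{VSTAT}(n)$ returns $a$ up to an adversarial error of $\max\{1/n,\sqrt{a(1-a)/n}\}$. This models access to $n$ samples [FGR+17].

**Theorem 1.6 (Hardness for Hadamard design).** *Fix $\varepsilon>0$ and let $k\to\infty$. Consider an algorithm for the Hadamard design that makes at most $d^{(\varepsilon/10)\log_2k}$ queries to $\mathrm{VSTAT}(n)$. In each case below there are a $k$-sparse $\beta^*$ and a valid oracle for which the stated bound holds with probability $1-o(1)$.*

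1. *Let $\alpha\in(0,1)$ and $M>0$ be arbitrary, possibly depending on $k$. Let $d\ge k^4$ and $n\le k^{2-\varepsilon}(1-\alpha)/\alpha^2$. For an explicit i.i.d. noise satisfying (1.1), $\|\hat\beta-\beta^*\|\ge M$.*
2. *Fix $q\in(0,2)$. Let $d\ge k^{5+8/q}$ and $n\le k^{2-\varepsilon}$. For Student noise with $q$ degrees of freedom, $\|\hat\beta-\beta^*\|^2\ge\frac1{4k}(k^{2-\varepsilon}/n)^{2/q}$.*

Both parts match Theorem 1.3. In particular, for this class of algorithms, the random signs assumed in [NT13, Li13] cannot be dropped. For $k\ll n\ll k^2$ and $d=\operatorname{poly}(k)$, the squared errors are as follows, up to factors $k^{o(1)}$.

| Noise | Attained without a time limit | Polynomial time (lower bounds for statistical queries) |
|---|---|---|
| Gaussian | $k/n$ | $k/n$ |
| Student, $q<2$ | $k/n$ | $\frac1k(k^2/n)^{2/q}$ |
| Cauchy | $k/n$ | $k^3/n^2$ |
| 1% oblivious outliers | $k/n$ | unbounded |

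**The running time below the threshold.** Failure of degree-$D$ polynomials is commonly taken as evidence against running time $\exp(D/\operatorname{polylog}d)$ [KWB19]. In this sense the exponent in Theorem 1.2 is optimal for constant $\alpha$.

**Theorem 1.7 (Low-degree hardness).** *Fix $\alpha\in(0,1)$ and $1<c<2$. Let $n=\lceil k^c\rceil$, $d=k^3$ and $M\ge1$. For large $k$ there are $D=\Omega_\alpha(k^2/n)$ and distributions $P,Q$ of $(X,y)$ with the following properties.*

1. *Under $P$, we have $y=X\beta^*+\eta$, where $\beta^*$ is $k$-sparse of norm $M$, and $\eta$ satisfies (1.1) and is independent of $(X,\beta^*)$. With probability $1-o(1)$, all entries of $X$ are $O(\sqrt{\log d})$ and $\|Xu\|_n=(1\pm o(1))\|u\|$ on $\mathcal C_k$.*
2. *Under $Q$, the design is standard Gaussian and independent of $y$.*
3. *Every polynomial $f$ of degree at most $D$ in $X$, whose coefficients are arbitrary square-integrable functions of $y$, satisfies $|\mathbb E_Pf-\mathbb E_Qf|\le\sqrt{\operatorname{Var}_Q(f)/k}$.*

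**Remark 1.8 (Scope).** Theorem 1.5 covers all efficient algorithms, but it is conditional and concerns only prediction error. We do not know a reduction from the ordinary planted clique problem. Theorems 1.6 and 1.7 concern parameter error on designs with the restricted isometry property, but they cover restricted classes of algorithms.

## 2 Techniques

### 2.1 A signal that looks like outliers

Consider the Hadamard design and a subspace of $\mathbb F_2^m$ of density $1/k$. Its indicator function has exactly $k$ nonzero Fourier coefficients, which makes it extremal for the uncertainty principle [DS89]. So there is a $k$-sparse $\beta^*$ with $\|\beta^*\|_1=T$ such that $X\beta^*$ equals $T$ on about $n/k$ rows and vanishes elsewhere.

Fitting this signal lowers the average squared loss by about $T^2/k$. It lowers the average Huber loss by as little as $\alpha T/k$. The $\ell_1$ penalty for the fit is about $T\sqrt{\log d/n}$. For $n\ll k^2/\alpha^2$ the Huber estimator therefore treats the signal as outliers, however large $T$ is.

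Given the subspace, its $n/k$ rows easily reveal the signal. But there are $d^{\Theta(\log k)}$ subspaces to try, and each single feature has correlation only about $\alpha/k$ with the response.

### 2.2 Restoring curvature by reweighting

The Huber loss grows linearly on rows where the error $w=X(\beta-\beta^*)$ is large. Giving row $i$ the weight $1+|w_i|$ restores quadratic growth. We do not know $w$, but we do not need to guess it. By the symmetry of the noise, $\beta^*$ nearly minimizes *all* of these weighted losses at once. We therefore search for a common near-minimizer, which is a convex problem. Any solution does well for the weights that match its own error, and so it is close to $\beta^*$.

It suffices to know $w$ up to a fairly large additive error in each coordinate. Maurey's empirical method provides such an approximation from $\tilde O(k^2/(\alpha^2n))$ columns. The noise is controlled uniformly over the weights by the chaining argument of [RV08]. A tradeoff of the same shape is known for certifying restricted isometry [DKWB21].

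### 2.3 From cliques to regression

We let the columns of the clique be the support of $\beta^*$. Its rows become the rows where $X\beta^*$ is large, and we hide them among the rows with large responses.

The difficulty lies in the other rows. Their responses must also follow the linear model, with noise independent of the design, although the reduction does not know $\beta^*$. Their total signal is far too large to neglect. We draw these rows from a weak Curie–Weiss model. By the Hubbard–Stratonovich transformation, its coordinates are independent given one auxiliary variable, and that variable is exactly a response with Gaussian noise. We can thus sample the responses first. The small biases that remain to be planted are produced from a single row of the clique, by a rejection kernel in the style of [BBH18].

## 3 Estimation guarantees from reweighted Huber losses

In this section we prove Theorems 1.2 and 1.3. We measure errors in the norm
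$$\|u\|_X=\max\Big\{\|Xu\|_n,\ \frac{\|u\|_1}{8\sqrt k}\Big\}.$$
By regularity, $\|u\|_X=\|Xu\|_n$ on $\mathcal C_k$. Moreover $\|u\|\le2\|u\|_X$ for every $u$, since outside $\mathcal C_k$ we have $\|u\|<\|u\|_1/(4\sqrt k)$.

Let $\Phi_\tau$ be the Huber penalty, which equals $t^2/2$ for $|t|\le\tau$ and $\tau|t|-\tau^2/2$ otherwise. Put $\Phi=\Phi_2$, $\psi=\Phi'$ and $\zeta_i=\mathbf 1[|\eta_i|\le1]$. For every real $w$,
$$\Phi(\eta_i-w)-\Phi(\eta_i)+\psi(\eta_i)w\ \ge\ \tfrac12\zeta_i\min\{w^2,|w|\}.\tag{3.1}$$
Indeed, the left side is nonnegative, convex in $w$ and zero at $0$. If $\zeta_i=1$, it equals $w^2/2$ for $|w|\le1$.

**Lemma 3.1 (Maurey).** *Let $\rho,t>0$ and $\ell=\lceil2(K\rho/t)^2\log(4n)\rceil$. Let $\mathcal N(\rho,t)$ be the set of averages of $\ell$ vectors from $\{0,\pm\rho e_1,\dots,\pm\rho e_d\}$, with repetitions allowed. If $\|u\|_1\le\rho$, then some $\tilde u\in\mathcal N(\rho,t)$ satisfies $\|X(u-\tilde u)\|_\infty\le t$.*

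*Proof.* The vector $u$ is the mean of a distribution on these $2d+1$ vectors. Average $\ell$ independent draws from it. By Hoeffding's inequality, each coordinate of $X(u-\tilde u)$ exceeds $t$ in magnitude with probability at most $2\exp(-\ell t^2/(2K^2\rho^2))\le1/(2n)$. A union bound finishes the proof. ∎

The next lemma is proved in Appendix A.

**Lemma 3.2 (Uniform bounds).** *Let $\epsilon_0=C_0K\sqrt{k\log d/n}$ and $\epsilon_1=\epsilon_0\log^{3/2}n$, for a suitable absolute constant $C_0$. With probability at least $1-d^{-10}$, all $u,u'\in\mathbb R^d$ satisfy*
$$\Big|\frac1n\sum_i\psi(\eta_i)\langle x_i,u\rangle\Big|\le\epsilon_0\|u\|_X,\tag{3.2}$$
$$\Big|\frac1n\sum_i\psi(\eta_i)\,|\langle x_i,u'\rangle|\,\langle x_i,u\rangle\Big|\le\epsilon_1\|u\|_X\|u'\|_X,\tag{3.3}$$
$$\frac1n\sum_i\zeta_i\langle x_i,u\rangle^2\ge\alpha\|Xu\|_n^2-\epsilon_1\|u\|_X^2.\tag{3.4}$$

By (1.2) we may assume $\epsilon_1\le\alpha/1000$. For weights $\omega\in\mathbb R_{\ge0}^n$, define
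$$f_\omega(\beta)=\frac1n\sum_i\omega_i\,\Phi(y_i-\langle x_i,\beta\rangle).$$

**Algorithm 1 (Simultaneous reweighted Huber regression).**

1. Set $b=0$ and $r=(1+\|y\|_\infty)\sqrt{2/\alpha}$.
2. While $r\ge1000\epsilon_0/\alpha$:
   - Let $t=\alpha r/(1000\epsilon_1)$ and $\mathcal B=\{\beta:\|\beta-b\|_X\le r\}$.
   - Let $\mathcal W$ consist of the weights $\omega_i=1+t+|\langle x_i,\tilde u\rangle|$, for all $\tilde u\in\mathcal N(16\sqrt k\,r,t)$ with $\|\tilde u\|_X\le2r+t$.
   - Replace $b$ by a minimizer of $\|\beta\|_1$ over all $\beta\in\mathcal B$ such that
   $$f_\omega(\beta)\le\min_{\mathcal B}f_\omega+\alpha r^2/50\qquad\text{for all }\omega\in\mathcal W.\tag{3.5}$$
   - Replace $r$ by $r/2$.
3. Return $b$.

**Lemma 3.3 (One iteration).** *Assume (3.2)–(3.4). If $\|b-\beta^*\|_X\le r$ at the start of an iteration, then (3.5) is feasible, and the new point $b'$ satisfies $\|b'-\beta^*\|_X\le r/2$.*

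*Proof.* Let $\beta\in\mathcal B$ and $\omega\in\mathcal W$, and put $w=X(\beta-\beta^*)$. Since $\|\beta-\beta^*\|_X\le2r$, the bounds (3.2) and (3.3) give
$$\Big|\frac1n\sum_i\omega_i\psi(\eta_i)w_i\Big|\le2r\big[(1+t)\epsilon_0+(2r+t)\epsilon_1\big]\le\frac{\alpha r^2}{100}.$$
Here we used that each of $\epsilon_0$, $t\epsilon_0$, $r\epsilon_1$ and $t\epsilon_1$ is at most $\alpha r/1000$. Together with (3.1),
$$f_\omega(\beta)-f_\omega(\beta^*)\ge\frac1{2n}\sum_i\zeta_i\omega_i\min\{w_i^2,|w_i|\}-\frac{\alpha r^2}{100}.\tag{3.6}$$
The sum is nonnegative, so $\beta^*$ satisfies (3.5).

Now let $u=b'-\beta^*$ and $w=Xu$. Since $\|u\|_1\le16\sqrt k\,r$, Lemma 3.1 gives $\tilde u\in\mathcal N(16\sqrt k\,r,t)$ with $\|w-X\tilde u\|_\infty\le t$. This vector has $\|\tilde u\|_X\le2r+t$, so it defines a weight $\omega\in\mathcal W$. For this weight $\omega_i\ge1+|w_i|$, and hence $\omega_i\min\{w_i^2,|w_i|\}\ge w_i^2$. By (3.4), (3.5) and (3.6),
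$$\tfrac12\big(\alpha\|w\|_n^2-4\epsilon_1r^2\big)\le\frac{\alpha r^2}{50}+\frac{\alpha r^2}{100}.$$
Therefore $\|w\|_n^2\le0.064\,r^2$.

Finally, $\|b'\|_1\le\|\beta^*\|_1$ because $\beta^*$ is feasible. With $S$ the support of $\beta^*$, this gives $\|u\|_1\le2\|u_S\|_1\le2\sqrt k\|u\|$. So $u\in\mathcal C_k$ and $\|u\|_X=\|w\|_n\le r/2$. ∎

**Putting things together.**

*Proof of Theorem 1.2.* Assume (3.2)–(3.4). Since $\beta^*\in\mathcal C_k$, the bound (3.4) gives
$$\frac\alpha2\|\beta^*\|_X^2\le\frac1n\sum_i\zeta_i\langle x_i,\beta^*\rangle^2\le(1+\|y\|_\infty)^2.$$
So $\|b-\beta^*\|_X\le r$ holds initially, and Lemma 3.3 preserves it. At termination $\|b-\beta^*\|_X\le1000\epsilon_0/\alpha$, which implies both error bounds.

There are $O(\log(n+\|y\|_\infty))$ iterations. In each of them $|\mathcal W|\le(2d+1)^\ell$, with $\ell=O(1+K^2k\epsilon_1^2\log n/\alpha^2)$ as claimed. An iteration solves $|\mathcal W|$ convex minimization problems and one convex program with $|\mathcal W|+1$ constraints. ∎

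**Remark 3.4 (Precision).** Approximate solutions from the ellipsoid method suffice. The point $\beta^*$ satisfies (3.5) with slack $\alpha r^2/100$. If $b'\in\mathcal B$ violates (3.5) by at most $\alpha r^2/100$, we still get $\|w\|_n\le r/2$. If $\|b'\|_1\le\|\beta^*\|_1+\sqrt k\,r$, then either $u\in\mathcal C_k$ or $\|u\|_1\le2\sqrt k\,r$. In both cases $\|u\|_X\le r/2$.

### 3.1 The penalized Huber estimator

*Proof of Theorem 1.3.* Suppose that $\tau\ge2$ and $\sigma$ satisfy, for a large constant $C_1$,
$$\sigma^2\ge\max\Big\{\max_i\mathbb E\min\{\eta_i^2,\tau^2\},\ \frac{\tau^2\log d}n\Big\},\qquad n\ge C_1\frac{\sigma^2k^2\log d}{\alpha^2\tau^2}.\tag{3.7}$$
By Bernstein's inequality there is $\lambda=O(\sigma\sqrt{\log d/n})$ such that $\|\frac1nX^{\mathsf T}\Phi_\tau'(\eta)\|_\infty\le\lambda/2$ with probability at least $1-d^{-10}$. Assume this and (3.4). Let $\hat\beta$ minimize $\frac1n\sum_i\Phi_\tau(y_i-\langle x_i,\beta\rangle)+\lambda\|\beta\|_1$.

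Take any $u$ on the segment from $0$ to $\hat\beta-\beta^*$ with $\|u\|_1\le\tau/2$. By convexity, the objective at $\beta^*+u$ is at most its value at $\beta^*$. Rows with $\zeta_i=1$ stay in the quadratic range. Hence
$$\frac1{2n}\sum_i\zeta_i\langle x_i,u\rangle^2\le\frac{3\lambda}2\|u_S\|_1-\frac\lambda2\|u_{S^c}\|_1.$$
It follows that $u\in\mathcal C_k$, and (3.4) gives $\|Xu\|_n\le12\lambda\sqrt k/\alpha$. Then $\|u\|_1\le96\lambda k/\alpha<\tau/2$ by (3.7). So the segment never reaches $\|u\|_1=\tau/2$, and the bound applies to $u=\hat\beta-\beta^*$. The squared errors are $O(\sigma^2k\log d/(\alpha^2n))$.

For part 1, take $\sigma^2=6$ and $\tau^2=\max\{4,\,6C_1k^2\log d/(\alpha^2n)\}$. Then $\mathbb E\min\{\eta_i^2,\tau^2\}\le1+(1-\alpha)\tau^2\le5$.

For part 2, $\alpha$ is a constant depending on $q$, and $\mathbb E\min\{\eta_i^2,\tau^2\}\le C_q\tau^{2-q}$. Take $\sigma^2=C_q\tau^{2-q}$ and $\tau^q=C_q'k^2\log d/n$, with $C_q'$ large.

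In both cases (1.2) gives $\tau^2\log d/n\le\sigma^2$, so (3.7) holds. ∎

## 4 Hardness from planted cliques

In this section we prove Theorem 1.5. Constants may depend on $c,q,\varepsilon$. Set
$$\delta=\varepsilon/4,\qquad\theta=n^{-1/2-\delta},\qquad T=k\theta,\qquad\sigma=1/\log n,\qquad\kappa=k\theta^2/\sigma^2=o(1).$$
Decreasing $\varepsilon$ only strengthens the theorem, so we assume $\delta<1/4$ and $T\ge n^\delta$. As usual in such reductions, we assume that explicit distributions in one or two real variables can be evaluated and sampled. See [MW15] for discretization.

### 4.1 The noise

We use noise of the form $\eta=\sigma g+\nu$, where $g$ is standard Gaussian and independent of $\nu$.

- If $q=0$, then $\nu=0$ with probability $0.995$. Otherwise $\nu$ has density $e^{-|y|/T}/(2T)$.
- If $q>0$, let $W=q/\chi_q^2$, so that $N(0,W)$ is Student's law. Let $\nu\sim N(0,W')$, where $W'=\max\{W,2\sigma^2\}-\sigma^2$.

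In the second case, the total variation distance between $\eta$ and Student's law is at most $\mathbb P(W<2\sigma^2)=n^{-\omega(1)}$. So it suffices to prove hardness for $\eta$.

**Lemma 4.1.** *For every real $y$,*
$$\frac1T\,\mathbb P(y-T\le\nu\le y)\le O(T^q)\cdot\frac1{2\sigma}\,\mathbb P(|\nu-y|\le\sigma).$$

*Proof.* If $q=0$, the left side is $O(e^{-|y|/T}/T)$, and $\frac1{2\sigma}\mathbb P(|\nu-y|\le\sigma)=\Omega(e^{-|y|/T}/T)$.

Let $q>0$, and let $\varphi_v$ be the density of $N(0,v)$. If $W\ge2\sigma^2$, then $W/2\le W'\le W$, and so $\varphi_{W/2}/\sqrt2\le\varphi_{W'}\le\sqrt2\varphi_W$. Uniformly in $|y|\ge1$, the event $W<2\sigma^2$ contributes at most $\varphi_{2\sigma^2}(y)=o(|y|^{-3})$ to the mean of each of these three densities. Hence the density of $\nu$ is $\Theta(|y|^{-1-q})$ for $|y|\ge1$. It is also nonincreasing in $|y|$.

For $|y|\le3T$, the left side is at most $1/T$, and $\frac1{2\sigma}\mathbb P(|\nu-y|\le\sigma)=\Omega(T^{-1-q})$. For $|y|>3T$, both quantities are $\Theta(|y|^{-1-q})$. ∎

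### 4.2 A planted regression model

Fix $S\subseteq[d]$ of size $k$, and let $\beta^*=\theta\mathbf 1_S$. Rows are generated independently. A row is *planted* with probability $p=o(1)$, chosen below, and *ordinary* otherwise. Let $h=0$ for an ordinary row, and let $h$ be uniform in $[1/8,1/4]$ for a planted row. Given $h$, draw $(x,u)\in\{\pm1\}^d\times\mathbb R$ with density proportional to
$$\exp\Big(\Big(h+\frac{\theta u}{\sigma^2}\Big)\sum_{j\in S}x_j-\frac{u^2}{2\sigma^2}\Big),\tag{4.1}$$
and put $y=u+\nu$ for an independent copy of $\nu$.

We read (4.1) in two ways.

- Given $(x,h)$, the variable $u$ has law $N(\langle x,\beta^*\rangle,\sigma^2)$. Hence $y=\langle x,\beta^*\rangle+\eta$, with $\eta$ independent of $x$.
- Given $(u,h)$, the coordinates of $x$ are independent. They have mean $\mu=\tanh(h+\theta u/\sigma^2)$ on $S$ and mean $0$ elsewhere. We call $\mu$ the *bias* of the row.

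Let $m(h)$ be the mode of $u$ given $h$. The *truncated model* conditions (4.1), for each $h$, on $|u-m(h)|\le1$.

**Lemma 4.2.** *The $n$ rows of the truncated model are within total variation distance $o(1)$ of the original model. In the truncated model the following hold.*

1. *Ordinary rows have $|\mu|\le\theta/\sigma^2$, and planted rows have $\mu\in[0.12,0.26]$.*
2. *The densities $f_0$ and $f_1$ of $y$ for ordinary and planted rows satisfy $f_1\le\Gamma f_0$, where $\Gamma=C_qT^q\ge1$.*
3. *With probability $1-o(1)$, the design is $(k,1)$-regular, all planted rows have $\langle x_i,\beta^*\rangle\ge0.1T$, and all ordinary rows have $\langle x_i,\beta^*\rangle\le0.02T$.*

*Proof.* Given $h$, the density of $u$ is proportional to $e^{-V(u)}$, where
$$V(u)=\frac{u^2}{2\sigma^2}-k\log\cosh\Big(h+\frac{\theta u}{\sigma^2}\Big),\qquad\frac{1-\kappa}{\sigma^2}\le V''\le\frac1{\sigma^2}.$$
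So the mode is unique, and the density lies between
$$\frac1{2\sigma\sqrt\pi}\,e^{-(u-m(h))^2/(2\sigma^2)}\qquad\text{and}\qquad\frac1{\sigma\sqrt{2\pi}}\,e^{-(u-m(h))^2/(4\sigma^2)}.\tag{4.2}$$
Truncation therefore removes mass $n^{-\omega(1)}$ from each row.

The mode solves $m=T\tanh(h+\theta m/\sigma^2)$. Thus $m(0)=0$. Implicit differentiation gives $m'=Tz/(1-\kappa z)$, where $z=\operatorname{sech}^2(h+\theta m/\sigma^2)\in[1/2,1]$ for $h\in[0,1/4]$. Hence $T/2\le m'\le2T$ on this interval.

Consequently ordinary rows have $|u|\le1$. Planted rows have $0\le u\le T$, and so $0\le\theta u/\sigma^2\le\kappa$. This proves part 1.

Integrate the upper bound in (4.2) over $h$, using $m'\ge T/2$. This shows that for planted rows $u$ has density $O(1/T)$, supported in $[0,T]$. For ordinary rows, the lower bound shows that $u$ has density at least $1/(6\sigma)$ on $[-\sigma,\sigma]$. Convolving with $\nu$ and applying Lemma 4.1 proves part 2.

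For part 3, condition on the types and biases of all rows. The bounds on $\langle x_i,\beta^*\rangle$ follow from Hoeffding's inequality. With probability $1-o(1)$ at least $n/2$ rows are ordinary. If these rows were uniform, they alone would give $\|Xu\|_n\ge\|u\|/2$ on $\mathcal C_k$, except with probability $e^{-\Omega(n)}$ (Fact A.2). Their likelihood ratio with respect to the uniform law has second moment $\prod_i(1+\mu_i^2)^k\le e^k$. By Cauchy–Schwarz, regularity fails with probability at most $e^{k/2-\Omega(n)}=o(1)$. ∎

### 4.3 The reduction

Set
$$N=\Big\lceil\frac{n\log n}\Gamma\Big\rceil,\qquad s=\lfloor N^{1/2-\delta}\rfloor,\qquad\pi=\frac sN,\qquad p=\frac\pi{2\Gamma}.$$
Since $\Gamma=O(k^2/n)$, we have $n/\Gamma=\Omega(k^{2c-2})$. So $N$ and $d$ are polynomially related, and $pn=n^{\Omega(1)}$.

Let $\pi(y)$ be the probability that a row of the truncated model is planted, given its response $y$. By Lemma 4.2, $\pi(y)\le p\Gamma/(1-p)\le\pi$.

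**Algorithm 2 (From a clique instance to a regression instance).**

Input: a matrix $A\in\{\pm1\}^{N\times d}$ and one further row $A_0\in\{\pm1\}^d$. All laws below refer to the truncated model. None of them depends on $S$.

1. For each $i\in[n]$, draw $y_i$ from $(1-p)f_0+pf_1$. Draw $a_i$ from the law of the bias of an ordinary row with response $y_i$. Draw $b_i$ from the law of the bias of a planted row with response $y_i$.
2. Independently mark each $i$ with probability $\pi(y_i)/\pi$. Abort if more than $N/\log n$ indices are marked. Assign successive rows $A_{(i)}$ of $A$ to the marked indices. Put $w_i=b_i-a_i$ for marked $i$, and $w_i=0$ otherwise.
3. Put $a_i'=a_i/(1-w_i)$ and $L(v)=\prod_i(1+a_i'v_i)$. For each $j\in[d]$, repeatedly draw a uniform $v\in\{\pm1\}^n$, together with a sign that is $+1$ with probability $\min\{L(v)/2,1\}$. Stop when the sign equals $A_{0j}$, and let $v$ be the $j$-th column of a matrix $Z$.
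4. Independently for all $i,j$, let $X_{ij}=A_{(i)j}$ with probability $w_i$, and $X_{ij}=Z_{ij}$ otherwise. Return $(X,y)$.

By Lemma 4.2 we have $0\le w_i\le0.3$, so the algorithm is well defined.

**Lemma 4.3.** *Suppose that $A_0$ and a uniformly random set of $s$ rows of $A$ equal $+1$ on $S$, and that all other entries are independent and uniform. Call $i$ planted if it is marked and $A_{(i)}$ is one of these $s$ rows. Then the joint law of $X$, $y$ and the planted set is within total variation distance $o(1)$ of the truncated model.*

*Proof.* The expected number of marks is $np/\pi=n/(2\Gamma)$. By Chernoff's bound the algorithm aborts with probability $o(1)$.

Drawing $N'$ times from an urn with $N$ balls of two colors, with or without replacement, gives laws at distance $O(N'/N)$ [DF80]. At a cost of $O(1/\log n)$ we may therefore assume that each assigned row is a clique row independently with probability $\pi$. Given all $(y_i,a_i,b_i)$, each index $i$ is then planted independently with probability $\pi(y_i)$, as in the model.

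Consider step 3. The function $L$ is the density, relative to the uniform law, of the product law with means $a_i'$. We have $\sum_i(a_i')^2\le n^{-\delta}$ and $\log L(v)\le\sum_ia_i'v_i$. Hoeffding's inequality under this product law gives
$$\Delta:=\mathbb E_{\rm unif}(L-2)_+\le\mathbb P_L(L>2)\le e^{-\Omega(n^\delta)}.$$
In each trial the sign is $+1$ with probability $(1-\Delta)/2$, so the expected number of trials is $O(1)$.

If $j\in S$, then $A_{0j}=1$. The output then has density $\min\{L,2\}/(1-\Delta)$, which is within distance $\Delta$ of $L$. If $j\notin S$, the output is the equal mixture of the two laws of $v$ given the sign. The mixture with weights $(1\mp\Delta)/2$ is exactly uniform, so the output is within distance $\Delta$ of uniform. At a total cost of $d\Delta=o(1)$, the entries $Z_{ij}$ are thus independent, with mean $a_i'$ on $S$ and mean $0$ elsewhere.

Now condition on steps 1 and 2 and on the planted set. The entries of $X$ are independent, and they have mean $0$ outside $S$. On $S$ their mean is $(1-w_i)a_i'=a_i$ if $i$ is ordinary, and $w_i+a_i=b_i$ if $i$ is planted. This is the law of the truncated model. ∎

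**Putting things together.**

*Proof of Theorem 1.5.* Suppose that an estimator as in the theorem exists. We construct a test for an $(s+1)\times k$ clique in an $(N+1)\times d$ matrix.

For each choice of a row as $A_0$, run Algorithm 2 and then the estimator. Let $\hat R$ be the set of marked indices with $\langle x_i,\hat\beta\rangle\ge0.06T$. Select the $k$ columns with the largest sums $\sum_{i\in\hat R}A_{(i)j}$. Accept if, for some choice of $A_0$, at least $s$ rows equal $+1$ on all selected columns.

A uniform matrix is accepted with probability at most $d^k(N+1)^s2^{-sk}=o(1)$.

In the planted case, consider the run in which $A_0$ is a uniformly random clique row. Let $R$ be the set of planted indices. By Lemmas 4.2 and 4.3, with probability at least $1/2-o(1)$ we have (1.3), the conclusions of Lemma 4.2(3), and $|R|\ge pn/2$. Our parameters satisfy
$$pT^2=\Omega\Big(\frac{T^{2-q/2}\,n^{-1/2-\delta}}{\log n}\Big)\ge\Omega\Big(\frac kn\Big(\frac{k^2}n\Big)^{(2-q)/4}\frac{n^{-3\delta}}{\log n}\Big).$$
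So (1.3) implies $\|X(\hat\beta-\beta^*)\|^2=o(pnT^2)$. Each index in $\hat R\triangle R$ contributes at least $(0.04T)^2$ to the left side. Hence $|\hat R\triangle R|=o(|R|)$.

For $j\in S$ we have $\sum_{i\in R}A_{(i)j}=|R|$. For all $j\notin S$ this sum is at most $|R|/2$, with probability $1-o(1)$, by Hoeffding's inequality. Replacing $R$ by $\hat R$ changes each sum by $o(|R|)$. So the selected columns are exactly $S$, and the test accepts. This contradicts Conjecture 1.4. ∎

## 5 Statistical query lower bounds for Hadamard design

In this section we prove Theorem 1.6, using the average-correlation method of [FGR+17].

Fix a noise law and a function $F:\mathbb F_2^r\to\mathbb R$ that vanishes on at least half of its domain. For a matrix $A\in\mathbb F_2^{r\times m}$ of rank $r$, define $\beta_A$ by $\langle x(z),\beta_A\rangle=F(Az)$, where $x(z)$ is the row belonging to $z$. The nonzero entries of $\beta_A$ are the nonzero Fourier coefficients of $F$. They are indexed by vectors in the row space of $A$, and $\|\beta_A\|^2=\mathbb EF^2$.

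For uniform $a\in\mathbb F_2^r$ and $y=F(a)+\eta$, put
$$g_w(y)=\mathbb E\big[(-1)^{\langle w,a\rangle}\,\big|\,y\big],\qquad\gamma=\max_{w\ne0}\mathbb E\,g_w(y)^2.$$

**Lemma 5.1.** *Let $m\ge4r$, and let $j\ge1$ be an integer with $2^j\gamma\le1/(4n)$. Let $A$ be uniformly random of rank $r$. There is a valid $\mathrm{VSTAT}(n)$ oracle for which any algorithm with at most $d^{j/5}$ queries achieves $\|\hat\beta-\beta_A\|<\|\beta_A\|/2$ with probability at most $2d^{-j/20}+d^{-1/4}$.*

*Proof.* Let $P_A$ be the law of one sample $(z,y)$. The product $Q$ of its marginals does not depend on $A$. By Fourier inversion,
$$L_A:=\frac{dP_A}{dQ}-1=\sum_{w\ne0}(-1)^{\langle A^{\mathsf T}w,z\rangle}g_w(y).$$
Let $A'$ be an independent copy of $A$, and let $J$ be the dimension of the intersection of their row spaces. By orthogonality of characters, $|\mathbb E_QL_AL_{A'}|\le2^J\gamma$.

The row space of $A$ contains at most $2^{ri}$ linearly independent $i$-tuples. Each lies in the row space of $A'$ with probability at most $2^{(r-m)i}$. Hence $\mathbb P(J\ge i)\le d^{-i/2}$.

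The oracle answers a query $\phi$ with $b=\mathbb E_Q\phi$ whenever this is valid. Suppose that it is invalid, and let $a=\mathbb E_{P_A}\phi$. Then $|a-b|>1/n$ and $n(a-b)^2>a(1-a)$. Therefore
$$\operatorname{Var}_Q\phi\le b(1-b)\le a(1-a)+|a-b|<2n(a-b)^2.$$
Also $a-b=\mathbb E_Q[L_A(\phi-b)]$, so $\operatorname{Var}_Q\phi>0$.

Let $E$ be the event that the answer is invalid and $a>b$, and let $\pi=\mathbb P(E)$. By Cauchy–Schwarz,
$$\frac{\pi^2}{2n}\le\big\|\mathbb E_A[\mathbf 1_EL_A]\big\|_{L^2(Q)}^2\le\pi^22^j\gamma+2^r\gamma\,d^{-(j+1)/2}.$$
Thus $\pi^2\le4n\gamma\,2^rd^{-(j+1)/2}\le d^{-j/2}$. The same holds for $a<b$. So the answer to a fixed query is invalid with probability at most $2d^{-j/4}$.

Fix the algorithm's coins and run it on the answers $\mathbb E_Q\phi$. This determines its queries and its output $\hat\beta$. The true run differs with probability at most $2d^{-j/20}$.

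If $J=0$, then $\langle\beta_A,\beta_{A'}\rangle=(\mathbb EF)^2\le\frac12\mathbb EF^2$, and so $\|\beta_A-\beta_{A'}\|\ge\|\beta_A\|$. In that case $\hat\beta$ cannot succeed for both $A$ and $A'$. Its success probability is therefore at most $\mathbb P(J\ge1)^{1/2}\le d^{-1/4}$. ∎

**Oblivious outliers.** Let $B=(1+\alpha)/(1-\alpha)$, and let $\xi$ have the law
$$\mathbb P(\xi=i)=\alpha B^{-|i|},\qquad i\in\mathbb Z.\tag{5.1}$$
Symmetric geometric noise was also used in [Cd22].

*Proof of Theorem 1.6(1).* Let $r=\lfloor\log_2k\rfloor$, $p=2^{-r}\le2/k$ and $T=2M/\sqrt p$. Take $F(a)=T\cdot\mathbf 1[a=0]$ and $\eta=T\xi$. Then $\beta_A$ is $k$-sparse and has norm $2M$.

Let $f_0$ and $f_1$ be the mass functions of $\eta$ and $\eta+T$. Their ratio $f_1/f_0$ equals $B$ at positive points and $1/B$ at all others. So
$$\sum\frac{(f_1-f_0)^2}{f_0}=B+\frac1B-2=\frac{4\alpha^2}{1-\alpha^2}.$$
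For $w\ne0$ we have $g_w=p(f_1-f_0)/((1-p)f_0+pf_1)$. Hence
$$\gamma\le\frac{8p^2\alpha^2}{1-\alpha^2},\qquad4n\gamma\le128\,k^{-\varepsilon}.$$
Apply Lemma 5.1 with $j=\lceil\frac\varepsilon2\log_2k\rceil$. ∎

**Student noise.** A signal with a single nonzero value would leave a visible bump in the density of the responses. We therefore spread its values over a long interval.

*Proof of Theorem 1.6(2).* Let $T=2^{r_2}$ be the smallest power of two that is at least $2(k^{2-\varepsilon}/n)^{1/q}$. Let $r_1=\lfloor\log_2(k/r_2)\rfloor$, $r=r_1+r_2$ and $p=2^{-r_1}$. Then $1/k\le p\le O_q(\log k/k)$, and $m\ge4r$ for large $k$. On $\mathbb F_2^{r_1}\times\mathbb F_2^{r_2}$ define
$$F(a,b)=\mathbf 1[a=0]\sum_{i=0}^{r_2-1}2^i(-1)^{b_i}.$$
This function has $2^{r_1}r_2\le k$ nonzero Fourier coefficients, and
$$\mathbb EF^2=\frac{p(T^2-1)}3\ge\frac1k\Big(\frac{k^{2-\varepsilon}}n\Big)^{2/q}.$$

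Let $f_0$ be the Student density, and let $f_1$ be the density of $y$ given $a=0$. Given $a=0$, the value of $F$ is uniform over the $T$ odd integers in $(-T,T)$. So $f_1\le O_q(1/T)$ everywhere. For $|y|\le2T$ we have $f_0(y)=\Omega_q(T^{-1-q})$. For $|y|>2T$ we have $f_1(y)\le f_0(y/2)=O_q(f_0(y))$. Thus $f_1\le O_q(T^q)f_0$.

A nontrivial character has mean zero. For $w\ne0$ this gives
$$|g_w(y)|\cdot\big((1-p)f_0(y)+pf_1(y)\big)\le\mathbb E_{a,b}\big|f_0(y-F(a,b))-f_0(y)\big|\le p\,\big(f_1(y)+f_0(y)\big).$$
Hence $\gamma\le2p^2\int(f_1+f_0)^2/f_0=O_q(p^2T^q)$, and $n\gamma=O_q(k^{-\varepsilon}\log^2k)$. Apply Lemma 5.1 with $j=\lceil\frac\varepsilon2\log_2k\rceil$. ∎

## 6 A low-degree lower bound for isotropic design

In this section we prove Theorem 1.7. We use a sparse hidden direction, as in [DKS17].

Let $D=\lfloor c_\alpha k^2/n\rfloor$, for a small constant $c_\alpha$ chosen below, and let $p=8D/k$. For large $k$ we have $1/k\le p\le1/4$. Put $a=\sqrt{(1-p)/p}$. Let $v$ be uniform among the unit vectors with $k$ entries equal to $1/\sqrt k$.

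Under $P$ the samples are independent given $v$, with
$$t=a\zeta+\sqrt p\,g,\qquad x=tv+(I-vv^{\mathsf T})g',\qquad y=Mt+Ma\xi+e.$$
Here $\zeta$ takes each of the values $\pm1$ with probability $p/2$ and is $0$ otherwise. Further, $g\sim N(0,1)$, $g'\sim N(0,I_d)$, $\xi$ has the law (5.1), and $e$ is uniform in $[-1,1]$. All of these are independent. Thus $\beta^*=Mv$, and $\eta=Ma\xi+e$ satisfies (1.1).

Under $Q$, the responses have the same law as under $P$, and $X$ is an independent standard Gaussian matrix.

**The design.** Since $a\le\sqrt k$, all entries of $X$ are $O(\sqrt{\log d})$ with probability $1-o(1)$. For a unit vector $u\in\mathcal C_k$, write $Xu=\langle v,u\rangle\mathbf t+Gu'$. Here $\mathbf t=(t_1,\dots,t_n)$, the matrix $G$ is standard Gaussian, and $u'=u-\langle v,u\rangle v$ has $\|u'\|_1\le5\sqrt k$. With probability $1-o(1)$ the following hold uniformly in $u$.

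- $\|\mathbf t\|_n^2=1\pm o(1)$, because $\mathbb Et^2=1$ and $\mathbb Et^4=O(1/p)=o(n)$.
- $\|Gu'\|_n=\|u'\|\pm o(1)$, by Fact A.2.
- $\frac1n|\langle\mathbf t,Gu'\rangle|\le\frac1n\|G^{\mathsf T}\mathbf t\|_\infty\|u'\|_1=O(\sqrt{k\log d/n})$.

So $\|Xu\|_n^2=1\pm o(1)$. This proves parts 1 and 2.

**Hermite coefficients.** Let $H_j$ be the orthonormal Hermite polynomials, and put $c_j=\mathbb E\big[\mathbb E[H_j(t)\mid y]^2\big]$.

**Lemma 6.1.** *There is a constant $C_\alpha$ such that $c_j\le C_\alpha p^{2-j}$ for all $j\ge1$.*

*Proof.* By Jensen's inequality, conditioning on $(g,\zeta+\xi,e)$ in place of $y$ can only increase $c_j$. Under this conditioning, each of the events $\zeta=\pm1$ has probability at most $Bp$. Therefore
$$c_j\le3\,\mathbb EH_j(\sqrt p\,g)^2+6B^2p^2\,\mathbb EH_j(a+\sqrt p\,g)^2.$$
For $j=1$ this is at most $9B^2p$.

For $0\le z\le1/2$, Mehler's formula gives
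$$\sum_jz^jH_j(t)^2=(1-z^2)^{-1/2}e^{zt^2/(1+z)}\le2e^{zt^2}.$$
Taking $z=1/2$ yields $\mathbb EH_j(\sqrt p\,g)^2\le4\cdot2^j$. Taking $z=p$ yields $\mathbb EH_j(a+\sqrt p\,g)^2\le18p^{-j}$. Since $2^j\le4p^{2-j}$ for $j\ge2$, the lemma follows. ∎

*Proof of Theorem 1.7(3).* Expanding the identity
$$\mathbb E\big[e^{\langle w,x\rangle-\|w\|^2/2}\,\big|\,t,v\big]=e^{t\langle w,v\rangle-\langle w,v\rangle^2/2}$$
in $w$ shows that $\mathbb E[H_\mu(x)\mid t,v]=\sqrt{j!/\mu!}\;v^\mu H_j(t)$ for every multi-index $\mu$ of degree $j$.

The responses are independent of $v$ and have the same law under $P$ and $Q$. Expand $f$ in the Hermite basis and apply Cauchy–Schwarz. With $v'$ an independent copy of $v$, this gives
$$\frac{(\mathbb E_Pf-\mathbb E_Qf)^2}{\operatorname{Var}_Qf}\le\sum_{1\le|\mu|\le D}\mathbb E\big[\mathbb E_P[H_\mu(X)\mid y]^2\big]=\sum_{m=1}^D\mathbb E\langle v,v'\rangle^m\cdot[z^m]\Big(1+\sum_{j\ge1}c_jz^j\Big)^n.$$

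The coefficients $c_j$ are nonnegative. By Lemma 6.1, $\sum_{j\ge1}c_jz^j\le2C_\alpha pz$ for $0\le z\le p/2$. Evaluating at $z=4m/k\le p/2$ bounds the coefficient of $z^m$ by
$$\Big(\frac k{4m}\Big)^m\exp\Big(\frac{64C_\alpha nDm}{k^2}\Big)\le\Big(\frac k{2m}\Big)^m,$$
if we choose $c_\alpha=1/(100C_\alpha)$.

The overlap $J=k\langle v,v'\rangle$ is hypergeometric. Its $i$-th factorial moment is at most $(k^2/d)^i\le1/k$ for $i\ge1$. A set of size $m$ has at most $m^m$ partitions, so $\mathbb EJ^m\le m^m/k$. The sum above is therefore at most $\frac1k\sum_{m\ge1}2^{-m}=1/k$. ∎

**Remark 6.2 (Estimation implies testing).** Suppose that the first half of the samples yields $\hat\beta$ with $\|\hat\beta-\beta^*\|\le M/2$. Average $y_i\langle x_i,\hat\beta\rangle/\|\hat\beta\|$ over the second half. This statistic has mean at least $M\sqrt3/2$ under $P$, and mean $0$ under $Q$ for any $\hat\beta\neq0$. In both cases its variance is $O_\alpha(M^2/(pn))=o(M^2)$. So it distinguishes $P$ from $Q$.

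## Appendix A. Concentration of measure

**Fact A.1 (Dudley's inequality, [Ver18, §8.1]).** *Let $(Y_t)$ be a process on a metric space $(\mathcal T,\rho)$ whose increments have sub-Gaussian norm at most $L\rho(s,t)$. Let $\mathcal M(e)$ be the covering number of $\mathcal T$ at radius $e$. With probability at least $1-2\exp(-z^2)$,*
$$\sup_{s,t}|Y_s-Y_t|\le CL\Big(\int_0^\infty\sqrt{\log\mathcal M(e)}\,de+z\operatorname{diam}\mathcal T\Big).$$

**Fact A.2 (Matrix deviation, [Ver18, §9.1]).** *Let $G\in\mathbb R^{n\times d}$ have independent standard Gaussian entries, or independent uniform signs. With probability at least $1-2\exp(-z^2)$, all $u$ with $\|u\|\le1$ and $\|u\|_1\le5\sqrt k$ satisfy*
$$\big|\|Gu\|-\sqrt n\|u\|\big|\le C\big(\sqrt{k\log d}+z\big).$$

*Proof of Lemma 3.2.* The variables $\psi(\eta_i)$ are independent, centered and bounded by $2$. By Hoeffding's inequality, $\|\frac1nX^{\mathsf T}\psi(\eta)\|_\infty\le O(K\sqrt{\log d/n})$ except with probability $d^{-10}/3$. Since $\|u\|_1\le8\sqrt k\|u\|_X$, this gives (3.2).

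By homogeneity it suffices to prove the other two bounds on the set $\mathcal V=\{Xu:\|u\|_X\le1\}$. Every $v\in\mathcal V$ has $\|v\|\le\sqrt n$ and $\|v\|_\infty\le\Lambda:=8K\sqrt k$. Consider the centered processes
$$Y_{v,v'}=\frac1n\sum_i\psi(\eta_i)\,|v_i'|\,v_i,\qquad Y'_{v,v'}=\frac1n\sum_i(\zeta_i-\mathbb E\zeta_i)\,v_i'v_i.$$
They are indexed by $\mathcal V\times\mathcal V$, which we equip with the $\ell_\infty$ metric. Both vanish at the origin.

If two indices are at distance $e$, their coefficient vectors $(|v_i'|v_i)_i$ differ by at most $2\sqrt n\,e$ in Euclidean norm. The same holds for $(v_i'v_i)_i$. By Hoeffding's inequality, Fact A.1 applies with $L=O(1/\sqrt n)$.

For $e\le2\Lambda$, Lemma 3.1 and a grid in $[-\Lambda,\Lambda]^n$ give
$$\log\mathcal M(e)\le O\Big(\min\Big\{\frac{\Lambda^2}{e^2}\log n\log d,\ \ n\log\frac{6\Lambda}e\Big\}\Big).$$
Use the second bound for $e\le\Lambda/\sqrt n$ and the first bound for larger $e$. The entropy integral is then $O(\Lambda\sqrt{\log d}\,\log^{3/2}n)$.

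Taking $z=O(\sqrt{\log d})$, each process is bounded by $\epsilon_1$ except with probability $d^{-10}/3$. This proves (3.3). Since $\mathbb E\zeta_i\ge\alpha$, it also proves (3.4). ∎
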